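# Evidence Logics for Fixed Priority Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baltag and Occhipinti Liberman axiomatized relational evidence for the intersection rule, and for the lexicographic rule with a freely varying priority order. We determine the logic of each *fixed* priority graph with at least two sources and no infinite ascending chain. It depends on just three numbers. For infinitely many sources, we find all the finitely axiomatizable logics: they form an infinite chain whose endpoints are the two known systems. For every graph, we give a finite, strongly complete system in a language with modalities for the sources, and we settle the complexity and the finite model property. We also axiomatize the logic of finite lexicographic models, which is strictly stronger than the known lexicographic system.

*Relational evidence logics* [4, 14] describe an agent who receives plausibility orders from several sources and merges them into one. The main static result of Baltag and Occhipinti Liberman [4, Theorem 1] is that two systems, $\mathsf L_\cap$ and $\mathsf L_{\mathsf{lex}}$, are sound and strongly complete for the intersection rule and the lexicographic rule. That theorem has three limitations.

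1. *The priorities cannot be prescribed.* The completeness proof for $\mathsf L_{\mathsf{lex}}$ builds its own priority order. It does not cover an agent whose hierarchy of sources is given.
2. *Complexity is not addressed.*
3. *The lexicographic countermodels are infinite.* The theorem does not say what holds over finitely many states.

We address all three, for priority graphs with at least two sources and no infinite ascending chain.

1. *Completeness for each graph.* For infinitely many sources, we either give a finite, strongly complete system in the original language or prove that none exists (Theorem 1). This contains the theorem of [4]. With modalities for the sources, every graph has such a system (Theorem 2). We also determine when two graphs have the same logic (Theorem 3).
2. *A complexity dichotomy.* Each logic is PSPACE-complete or EXPTIME-complete, and we say which (Theorem 4).
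3. *Finite models.* Only the intersection rule has the finite model property. One further axiom makes $\mathsf L_{\mathsf{lex}}$ complete for finite lexicographic models (Theorem 5).

All proofs of numbered results are in the appendix.

## 1 Priority Graphs and Their Models

**Evidence orders.** An evidence order on $W$ is a preorder $R$. We write $R[w]=\{v\mid Rwv\}$ for its *cone* at $w$, and $R^<$ and $R^\sim$ for its strict and symmetric parts. The *trivial* order is $W^2$. The *dichotomous* order of a set $e\subseteq W$ has cone $e$ at the states in $e$, and cone $W$ elsewhere.

**Priority graphs.** These were introduced by Andréka, Ryan and Schobbens [2], who characterized the resulting rules by conditions in the style of Arrow. Girard [10] studies such rules in a modal language with nominals. We keep the language of [4].

**Definition 1 (Priority graph).** A *priority graph* $P=(N,\prec,\ell)$ consists of a strict partial order $(N,\prec)$ with no infinite ascending chain, and a map $\ell$ from $N$ onto a set $I$ of at least two *sources*. A *$P$-model* $(W,(R_i)_{i\in I},V)$ has a non-empty set $W$, an evidence order for each source, and a valuation. Its aggregated order is given by
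$$w\le v\quad\text{iff}\quad\forall n\in N\ \big(R_{\ell(n)}wv\ \text{ or }\ \exists n'\succ n\ \,R^<_{\ell(n')}wv\big).$$

**Syntax and semantics.** The language $\mathscr L$, over countably many variables, is
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_0\varphi\mid\Box\varphi\mid\forall\varphi .$$
The duals are $\Diamond_0,\Diamond,\exists$. A source $i$ *supports* $\varphi$ at $w$ if $\varphi$ holds throughout $R_i[w]$. The formula $\Box_0\varphi$ holds at $w$ if some source supports $\varphi$ there. The modality $\Box$ is the box of $\le$, and $\forall$ is universal. Let $\Lambda(P)$ be the set of $\mathscr L$-formulas valid in all $P$-models.

*Remark.* The $\mathsf{lex}$-models of [4] carry a set of orders, including the trivial one, with a priority preorder whose strict part plays the role of $\prec$. Indexed families give nothing new. Given a $P$-model, put on $W\times(N\cup\{*\})$ the product orders $R_{\ell(n)}\times Q_n$, where $Q_n$ is the equivalence relation whose only non-singleton class is $\{n,*\}$. These orders are distinct and non-trivial. Rank them by $\prec$, and add the trivial order unranked. Strict pairs project to strict pairs, and each slice $W\times\{x\}$ copies the original model. So the projection maps cones onto cones, including aggregated ones, and preserves truth.

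**Definition 2 (Signature).** If all maximal nodes of $P$ have the same label $t$, then $t$ is the *chief*. Delete the nodes labelled by the chief, if there is one. The *council* $A$ is the set of labels of the maximal remaining nodes. All other sources, apart from the chief, form the set $B$ of *subordinates*. The *signature* of $P$ is $(c,a,b)$, where $c\in\{0,1\}$ is the number of chiefs, $a=|A|$ and $b=|B|$. Every infinite cardinal is written $\omega$.

Always $a\ge1$, and $a\ge2$ if $c=0$. When $c=0$, the council is the oligarchy familiar from social choice theory [7].

**Example.** An infinite pool of equally reliable reports, all ranked above $b$ rumours, has signature $(0,\omega,b)$. A ranking of $n$ experts without ties has signature $(1,1,n-2)$. The intersection rule corresponds to $c=b=0$.

**Lemma 1.** *In a $P$-model, $\le$ is a preorder, and $w\le v\le w$ implies $R_i^\sim wv$ for all $i$. Put $S=R_t^<$ and $E=R_t^\sim$ if there is a chief $t$, and $S=\emptyset$ and $E=W^2$ otherwise. Then*
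$$S\cup\Big(E\cap\bigcap_{i\in A}R_i^<\Big)\ \subseteq\ \le\ \subseteq\ S\cup\Big(E\cap\bigcap_{i\in A}R_i\Big).$$

## 2 The Logics of $P$-Models

**The known systems.** The system $\mathsf L_{\mathsf{lex}}$ of [4], which builds on [3], has:

- propositional tautologies, $\mathsf{S5}$ for $\forall$, and $\mathsf{S4}$ for $\Box$;
- $\Box_0\varphi\to\varphi$ (T), $\ \Box_0\varphi\to\Box_0\Box_0\varphi$ (4), and $\Box_0\top$;
- $\forall\varphi\to\Box_0\varphi$ and $\forall\varphi\to\Box\varphi$ (Universality);
- $(\Box_0\varphi\wedge\forall\psi)\leftrightarrow\Box_0(\varphi\wedge\forall\psi)$ (Pullout);
- modus ponens, necessitation for $\forall$ and $\Box$, and monotonicity for $\Box_0$.

Adding $\Box_0\varphi\to\Box\varphi$ gives the theorems of $\mathsf L_\cap$.

**Infinitely many sources.** Put $\mathsf{Ex}\,\varphi:=\Box_0\varphi\wedge\neg\Box_0\Box\varphi$, read "$\varphi$ is *exceptional*". In the absence of a chief, only subordinates can support an exceptional formula. The next axiom counts them.

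**Definition 3 ($\mathsf L_b$).** Let $\mathsf L_\omega=\mathsf L_{\mathsf{lex}}$. For finite $b$, the system $\mathsf L_b$ extends $\mathsf L_{\mathsf{lex}}$ with
$$\mathsf{Sub}_b:\quad \mathsf{Ex}\,\varphi_0\to\Box_0\Big(\varphi_0\wedge\Big(\bigwedge_{k=1}^b\mathsf{Ex}\,\varphi_k\to\bigvee_{0\le k<l\le b}\Box_0(\varphi_k\wedge\varphi_l)\Big)\Big).$$

The axiom $\mathsf{Sub}_0$ amounts to $\Box_0\varphi\to\Box_0\Box\varphi$, so $\mathsf L_0$ and $\mathsf L_\cap$ have the same theorems. Pigeonhole axioms, and the splitting of a neighbourhood into filters, are known from logics of "somebody knows" [1, 6]. Our axiom counts only exceptional formulas, and its outer $\Box_0$ tracks a subordinate from one state to the next.

A logic is *axiomatizable with $k$ variables* if it results from adding to $\mathsf L_{\mathsf{lex}}$ the substitution instances of a set of formulas, each with at most $k$ variables.

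**Theorem 1.** *Let $P$ have infinitely many sources and signature $(c,a,b)$.*

1. *If $c=0$ or $b=\omega$, then $\mathsf L_b$ is sound and strongly complete with respect to $P$-models.*
2. *Otherwise, there is no finite $k$ such that $\Lambda(P)$ is axiomatizable with $k$ variables.*

By the Remark, the cases $b=0$ and $b=\omega$ of item 1 give the completeness theorem of [4].

**Arbitrary graphs.** Item 2 shows that a finite system for every graph needs a richer language. Divide $A$ and $B$ into *blocks*: each of the two sets is one block if it is infinite, and is split into singletons otherwise. For each block $G$, add a modality $[G]$, where $[G]\varphi$ says that some member of $G$ supports $\varphi$. If there is a chief $t$, also add the boxes $[<]$ of $R_t^<$ and $[\sim]$ of $R_t^\sim$. Call this language $\mathscr L_P$.

**Definition 4 ($\mathsf L_P$).** The system $\mathsf L_P$ extends $\mathsf L_{\mathsf{lex}}$. Each $[G]$ has the axioms and rule that $\Box_0$ has in $\mathsf L_{\mathsf{lex}}$. For singleton $G$ we add $[G]\varphi\wedge[G]\psi\to[G](\varphi\wedge\psi)$. If there is no chief, we add:

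- (P1) $\Box_0\varphi\leftrightarrow\bigvee_G[G]\varphi$;
- (P2) $[G]\varphi\to\Box\varphi$, for $G\subseteq A$.

If there is a chief, we add instead:

- (P1′) $\Box_0\varphi\leftrightarrow([<]\varphi\wedge[\sim]\varphi)\vee\bigvee_G[G]\varphi$;
- (P2′) $[<]\varphi\wedge O\psi\to\Box(\varphi\vee\psi)$, where $O$ is $[\sim]$, or $[G]$ with $G\subseteq A$;
- (P3) the axioms and rules of $\mathsf{S5}$ for $[\sim]$ and of $\mathsf{K4}$ for $[<]$, together with $\forall\varphi\to[\sim]\varphi$, $\ \Box\varphi\to[<]\varphi$ and $[<]\varphi\to[\sim][<][\sim]\varphi$.

**Theorem 2.** *For every priority graph $P$, the system $\mathsf L_P$ is sound and strongly complete for $\mathscr L_P$ with respect to $P$-models.*

**Theorem 3.** *$\Lambda(P)=\Lambda(Q)$ iff $P$ and $Q$ have the same signature or both have infinitely many subordinates. In particular, $\mathsf L_{\mathsf{lex}}$ axiomatizes $\Lambda(P)$ iff $b=\omega$, and $\mathsf L_\cap$ does so iff the signature is $(0,\omega,0)$. As sets of theorems,*
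$$\mathsf L_\cap=\mathsf L_0\supsetneq\mathsf L_1\supsetneq\mathsf L_2\supsetneq\dots\supsetneq\mathsf L_\omega=\mathsf L_{\mathsf{lex}}.$$

## 3 Complexity and Finite Models

**Theorem 4.** *Fix a priority graph $P$ of signature $(c,a,b)$. Satisfiability of $\mathscr L$-formulas in $P$-models is PSPACE-complete if $b=\omega$, or if $b=0$ and $a=\omega$. It is EXPTIME-complete in all other cases.*

In particular, both systems of [4] are PSPACE-complete.

**Finite models.** By Lemma 1, two states tied by the aggregated order are tied by every source. Over finitely many states, this validates a principle resembling Grzegorczyk's axiom.

**Definition 5 ($\mathsf L_{\mathsf{fin}}$).** The system $\mathsf L_{\mathsf{fin}}$ extends $\mathsf L_{\mathsf{lex}}$ with
$$\mathsf{Stab}:\quad\varphi\to\Diamond\big(\varphi\wedge(\Box_0\psi\to\Box(\Diamond\varphi\to\psi))\big).$$

**Theorem 5.**

1. *$\Lambda(P)$ is the logic of the $P$-models with finitely many states iff $c=b=0$.*
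2. *$\mathsf L_{\mathsf{fin}}$ is strictly stronger than $\mathsf L_{\mathsf{lex}}$, and is sound and (weakly) complete with respect to finite $\mathsf{lex}$-models. Every $\mathsf L_{\mathsf{fin}}$-consistent $\varphi$ has a $\mathsf{lex}$-model with at most $2^{|\varphi|+2}$ states, dichotomous evidence and two priority levels.*

## 4 Conclusions and Future Work

The language $\mathscr L$ detects nothing about a priority graph beyond its signature, and the two systems of [4] are the ends of an infinite chain. Two directions remain open.

- *Finitely many sources.* Theorems 2–5 cover these graphs, but we have not determined which of their logics are finitely axiomatizable in $\mathscr L$ itself.
- *Evidence dynamics.* Adding a source can change the signature. It would be interesting to study the actions of [4] as moves between the logics found here.

## PROOFS APPENDIX

### PROOF OF LEMMA 1

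Reflexivity is clear. Suppose $w\le v\le u$ and not $R_{\ell(n)}wu$. Choose $n'\succeq n$ maximal among the nodes whose order fails to tie $(w,v)$ or fails to tie $(v,u)$. No higher node is strict on either pair. So $R_{\ell(n')}$ contains both pairs, one of them strictly. Hence $R^<_{\ell(n')}wu$ and $n'\ne n$. This proves transitivity.

If $w\le v\le w$, a maximal node whose order does not tie $w$ and $v$ would have to contain both $(w,v)$ and $(v,w)$. So there is no such node.

Every node lies at or below a maximal node. Thus $w\le v$ requires all maximal nodes to contain $(w,v)$, and it follows if they all do so strictly. This gives the inclusions when there is no chief. With a chief, it gives $S\subseteq{\le}\subseteq R_t$. On pairs in $E$ the nodes labelled $t$ play no role, so the same observation applies to the remaining graph. ∎

### AUXILIARY RESULTS

**Definition 6 ($P$-structure).** A *$P$-structure* consists of a non-empty set $W$, a valuation, preorders $\le$ and $R_i$ ($i\in I$), an equivalence relation $E$ and a relation $S$, such that:

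- (S1) $S$ is transitive and $E\circ S\circ E\subseteq S$;
- (S2) $S\subseteq{\le}\subseteq S\cup(E\cap\bigcap_{i\in A}R_i)$;
- (S3) $R_t=S\cup E$ if there is a chief $t$, and otherwise $S=\emptyset$ and $E=W^2$.

Put $D={\le}\cap E\cap\bigcap_{i\in A}R_i$, so that ${\le}=S\cup D$. Formulas are evaluated as before, with $[<]$ and $[\sim]$ the boxes of $S$ and $E$.

This notion depends only on the division of $I$ into chief, council and subordinates. The axioms of $\mathsf L_{\mathsf{lex}}$ are valid in all $P$-structures. A structure is *plain* if $S=\emptyset$, $E=W^2$, and the chief and council have trivial orders. Any choice of preorders $\le$ and $R_j$ ($j\in B$) gives a plain structure.

The next lemma uses unravelling, as in [4, 8].

**Lemma 2.** *$P$-models and $P$-structures satisfy the same sets of $\mathscr L_P$-formulas.*

*Proof.* Every $P$-model is a $P$-structure, by Lemma 1.

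Conversely, fix a structure. A *history* is a sequence $w_0\,\epsilon_1\,w_1\cdots\epsilon_n\,w_n$ in which each $\epsilon_k$ is a label whose relation contains $(w_{k-1},w_k)$. The labels are the $i\in A\cup B$, standing for $R_i$, the symbol $D$, and, if there is a chief, the symbols $E$ and $S$. Let $\beta$ send a history to its last state, and pull the valuation back along $\beta$. The one-step extension relations $\to^\epsilon$ make the histories a forest. Put
$$\tilde R_i=(\to^i\cup\to^D)^*\ \ (i\in A),\qquad\tilde R_j=(\to^j)^*\ \ (j\in B),\qquad\tilde D=(\to^D)^*.$$

If there is a chief, let $\tilde E$ be the equivalence relation generated by $\to^E\cup\to^D$, and put $\tilde R_t=(\tilde E\,\cup\to^S)^*$. The number of labels $S$ in a history is constant along $\tilde E$ and increases along $\to^S$. So $\tilde R_t^\sim=\tilde E$, and $\tilde S:=\tilde R_t^<$ consists of the pairs joined by a path with at least one $S$-step. If there is no chief, let $\tilde S$ be empty and $\tilde E$ universal.

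Simple paths in a forest are unique, so $\tilde E\cap\bigcap_{i\in A}\tilde R_i=\tilde D$. Indeed, $D$ is the only label shared by two different council members, and the only one shared by $\tilde E$ and a council member. Distinct $\tilde D$-related histories have different lengths, so they are strictly related by every council member. By Lemma 1 and reflexivity, the aggregated order is therefore $\tilde S\cup\tilde D$.

The surjection $\beta$ maps the cones of $\tilde R_i,\tilde D,\tilde S,\tilde E$ onto the corresponding cones of $R_i,D,S,E$. It maps into them by (S1), transitivity and the definition of $D$. It maps onto them by one-step extensions. The same then holds for the aggregated order, and induction on formulas shows that $\beta$ preserves truth. ∎

**Canonical models.** Fix one of our systems and a maximal consistent set $T_0$. Let $W^c$ consist of the maximal consistent sets with the same $\forall$-formulas as $T_0$. Let $\|\varphi\|=\{w\in W^c\mid\varphi\in w\}$, let each variable $p$ be true on $\|p\|$, and let $\le$ be the canonical preorder of $\Box$. The following facts are standard [5].

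- (C1) $\forall\varphi\in w$ iff $\|\varphi\|=W^c$. If $O$ is normal and $\forall\varphi\to O\varphi$ is provable, then $O\varphi\in w$ iff $\varphi$ belongs to all canonical $O$-successors of $w$ in $W^c$.
- (C2) If an intersection of sets $\|\varphi\|$ is included in $\|\psi\|$, then so is a finite subintersection.

Pullout and monotonicity prove $\Box_0\varphi\wedge\forall(\varphi\to\psi)\to\Box_0\psi$. Hence:

- (C3) If $\|\varphi\|\subseteq\|\psi\|$, then $\|\Box_0\varphi\|\subseteq\|\Box_0\psi\|$. The same holds for each $[G]$.

Call $U\subseteq W^c$ *open* if $U\subseteq\|\psi\|$ always implies $U\subseteq\|\Box_0\psi\|$. The set $W^c$ is open by Universality. Each $\|\Box_0\varphi\|$ is open by (C3) and axiom 4. By (C2), so is the intersection of any downward directed family of sets $\|\Box_0\varphi\|$.

**Lemma 3 (Truth Lemma).** *Let $\beta$ map a $P$-structure onto $W^c$, preserving variables and mapping $\le$-cones onto $\le$-cones. Suppose that every $\beta(R_i[x])$ is open, and that whenever $\Box_0\varphi\in\beta(x)$, some $\beta(R_i[x])$ is included in $\|\varphi\|$. Then an $\mathscr L$-formula holds at $x$ iff it belongs to $\beta(x)$.*

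*Proof.* By induction, using (C1) for $\Box$ and $\forall$. For $\Box_0$, one direction is assumed. For the other, $\beta(x)\in\beta(R_i[x])\subseteq\|\varphi\|$ gives $\Box_0\varphi\in\beta(x)$ by openness. ∎

**Lemma 4 (Few sources).** *Let $\varphi\in\mathscr L$ have all its $\Box_0$-subformulas among $\Box_0\psi_1,\dots,\Box_0\psi_n$, where $n\ge2$. In a $P$-structure, an infinite block can be replaced by $n$ sources with dichotomous orders without changing the truth set of $\varphi$. Conversely, adding council members or subordinates with trivial orders changes no truth set in $\mathscr L$.*

*Proof.* The second statement is clear. For a block $G$, use the dichotomous orders of the truth sets $e_k$ of $[G]\psi_k$. Each $e_k$ is a union of cones of members of $G$. So if a new order supports $\psi_l$ at $w$, an old one did. Conversely, if an old one did, the order of $e_l$ does. If $G=A$, each $e_k$ is closed under $D$, so (S2) survives. Now use induction on subformulas. ∎

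For a finite set $J$ of positive integers, put
$$\gamma_J=\bigwedge_{j\in J}\Box_0p_j\wedge\bigwedge_{j,l\in J,\ j<l}\neg\Box_0(p_j\wedge p_l),\qquad\zeta_J=\gamma_J\wedge\bigwedge_{j\in J}\neg\Box p_j .$$
We write $\gamma_n$ and $\zeta_n$ when $J=\{1,\dots,n\}$. Wherever $\gamma_J$ holds, the $p_j$ have non-empty, pairwise disjoint sets of supporters.

### PROOF OF THEOREM 1

**Soundness.** Only $\mathsf{Sub}_b$ needs checking, with $c=0$ and $b$ finite. For $i\in A$ we have ${\le}\subseteq R_i$. So a council member supporting $\varphi$ also supports $\Box\varphi$, and exceptional formulas are supported only by subordinates.

Let $j\in B$ support $\varphi_0$ at $w$. Then $j$ supports $\varphi_0$ at every $v\in R_j[w]$. If $\varphi_1,\dots,\varphi_b$ are exceptional at $v$, two of $\varphi_0,\dots,\varphi_b$ share a supporter there. Hence $j$ supports the formula under the outer $\Box_0$ at $w$.

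**Completeness for $b=\omega$.** Extend a consistent set to $T_0$, and take the plain structure on $(W^c,\le)$ whose subordinates have the following orders. Countably many receive the dichotomous orders of the sets $\|\Box_0\varphi\|$, and the rest are trivial. Apply Lemma 3 with the identity map, and then Lemma 2.

**Completeness for $c=0$ and finite $b$.** Here $A$ is infinite. Work in $W^c$ for $\mathsf L_b$. We first find evidence for the council, then evidence for the subordinates, and then assign the latter to individual sources.

*Step 1: The council.* Put $\varphi^0=\Box_0\varphi$, $\ \varphi^{n+1}=\Box_0\Box\varphi^n$ and $K_\varphi=\bigcap_n\|\varphi^n\|$. We have
$$\|\varphi^{n+1}\|\subseteq\|\Box\varphi^n\|\subseteq\|\varphi^n\|\subseteq\|\varphi\|.$$
So $K_\varphi$ is an open, upward closed subset of $\|\varphi\|$. If $\Box_0\varphi\in w$ and $w\notin K_\varphi$, take $n$ with $\varphi^n\in w$ and $\varphi^{n+1}\notin w$. By axiom 4, $\mathsf{Ex}\,\varphi^n\in w$.

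*Step 2: The subordinates.* For each $w$, fix a longest list $\alpha^w_1,\dots,\alpha^w_{m(w)}$ of formulas such that $\mathsf{Ex}\,\alpha_k^w\in w$ for all $k$, and $\Box_0(\alpha^w_k\wedge\alpha^w_l)\notin w$ for $k\neq l$. By $\mathsf{Sub}_b$ and T, such lists have length at most $b$. Put
$$F_k(w)=\{\varphi\mid\Box_0(\varphi\wedge\alpha^w_k)\in w\},\qquad U_k(w)=\bigcap_{\varphi\in F_k(w)}\|\varphi\|.$$
These sets have the following properties.

1. Every formula exceptional at $w$ lies in some $F_k(w)$. Otherwise the list could be extended.
2. If $\varphi\in F_k(w)$, then $\varphi\wedge\alpha_k^w$ is exceptional at $w$, by monotonicity.
3. $F_k(w)$ is closed under conjunction. Given $\varphi,\psi\in F_k(w)$, replace $\alpha^w_k$ in the list by the two entries $\varphi\wedge\alpha^w_k$ and $\psi\wedge\alpha^w_k$. By maximality, $w$ contains $\Box_0$ of the conjunction of two entries. By monotonicity, these must be the two new ones.
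4. $F_k(w)$ is closed under $\Box_0$, by axioms 4 and T and monotonicity.

By T, $w\in U_k(w)$. By T and properties 3 and 4, $U_k(w)$ is the directed intersection of the sets $\|\Box_0\varphi\|$ with $\varphi\in F_k(w)$. So it is open.

*Claim.* If $v\in U_k(w)$ and $m(v)=b$, then $U_l(v)\subseteq U_k(w)$ for some $l$.

Suppose not. For each $l\le b$ choose $\theta_l\in F_k(w)\setminus F_l(v)$. Put $\varphi_0=\alpha_k^w\wedge\bigwedge_l\theta_l$, which is exceptional at $w$ by properties 2 and 3. Apply $\mathsf{Sub}_b$ with $\varphi_l=\alpha_l^v$ for $l\ge1$, and let $\chi$ be its inner implication. We get $\Box_0(\varphi_0\wedge\chi)\in w$. Hence $\chi\in F_k(w)$, and so $\chi\in v$.

The antecedent of $\chi$ is in $v$, but no disjunct involving two of the $\alpha^v_l$ is. Therefore $\Box_0(\varphi_0\wedge\alpha_l^v)\in v$ for some $l$. This gives $\theta_l\in F_l(v)$, a contradiction. The Claim follows.

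*Step 3: The structure.* Let $\mathcal U$ consist of $W^c$ and all sets $U_k(w)$. A state is a pair $(w,f)$, with $f:B\to\mathcal U$, such that $w\in f(j)$ for all $j$ and every $U_k(w)$ is a value of $f$. Since $m(w)\le b$, the projection $\beta(w,f)=w$ is onto.

Pull back $\le$ and the valuation along $\beta$. Give countably many council members the dichotomous orders of the sets $\beta^{-1}(K_\varphi)$, and the others the trivial order. All these orders contain $\le$, so (S2) holds. For $j\in B$, put
$$R_j\,(w,f)\,(v,g)\quad\text{iff}\quad g(j)\subseteq f(j).$$

We check that $\beta(R_j[(w,f)])=f(j)$. The inclusion from left to right is clear. For the converse, let $v\in f(j)$.

- If $m(v)<b$, put $g(j)=f(j)$. Distribute the sets $U_l(v)$ among the other subordinates, using $W^c$ for any left over.
- If $m(v)=b$, let $g$ enumerate the sets $U_l(v)$ so that $g(j)\subseteq f(j)$. This is possible by the Claim, or trivially if $f(j)=W^c$.

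Thus all projected cones are open. Now let $\Box_0\varphi\in w$. By Step 1 and property 1, either $w\in K_\varphi$, or $U_k(w)\subseteq\|\varphi^n\|\subseteq\|\varphi\|$ for some $k$ and $n$. In both cases, some projected cone at $(w,f)$ lies in $\|\varphi\|$. Lemmas 3 and 2 finish the proof of item 1.

**Item 2.** Here there is a chief, $b$ is finite and $A$ is infinite. We use the familiar method of a large finite frame on which any valuation of few variables repeats itself.

A *frame* $(X,\le,\mathcal O)$ is a preorder together with a family of subsets that includes $X$. On a frame, $\Box_0\varphi$ holds at $x$ if $\varphi$ holds throughout some $O\in\mathcal O$ containing $x$. Frames validate $\mathsf L_{\mathsf{lex}}$, and its rules and substitution preserve validity on a frame. So it suffices, for each $k$, to find a frame that validates the $k$-variable members of $\Lambda(P)$ but not all of $\Lambda(P)$.

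Put $n=(b+1)2^k+1$, and let $J$ range over the subsets of $\{1,\dots,n\}$ of size $b+2$. The frame has states $w$, $y_J$ and $z_1,\dots,z_n$. Its order is the reflexive closure of $S_0=\{(y_J,z_j)\mid j\in J\}$. The family $\mathcal O$ consists of $X$ and the sets
$$\{z_j\},\qquad\{y_J,z_j\}\ \ (j\in J),\qquad{\le}[y_J],\qquad\{w\}\cup{\le}[y_J].$$

*The frame refutes a member of $\Lambda(P)$.* Let
$$\theta=\Box q\wedge\forall\neg\Box_0q\wedge\Diamond_0\bigvee_J\zeta_J.$$
Make $q$ true only at $w$, and $p_j$ true exactly at $z_j$ and the $y_J$. Then $\zeta_J$ holds at $y_J$, and $\theta$ holds at $w$.

Suppose $\theta$ held at a state $x$ of a $P$-structure. If $Sxv$, then $R_t[v]\subseteq S[x]\subseteq{\le}[x]$, so $\Box_0q$ would hold at $v$. Hence $S[x]=\emptyset$. Some $y\in R_t[x]=E[x]$ satisfies some $\zeta_J$, and $S[y]=\emptyset$ by (S1). Then ${\le}[y]\subseteq R_i[y]$ for the chief and every council member $i$, so none of them supports a $p_j$ with $j\in J$. This requires $b+2$ subordinates, which is impossible. So $\neg\theta\in\Lambda(P)$.

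*The frame validates the $k$-variable members of $\Lambda(P)$.* Fix a valuation of $k$ variables. By the choice of $n$, there is a $J_0$ such that all $z_j$ with $j\in J_0$ agree on them. Add a copy $y'$ of $y_{J_0}$ and a copy $z'$ of these $z_j$, with $y'\le z'$. In $\mathcal O$, replace $X$ by the new domain, and add $\{z'\}$, $\{y',z'\}$ and $\{w,y',z'\}$.

By induction on formulas in the $k$ variables, old states keep their truth values and the copies agree with their originals. The cases for $\Box$ and $\Box_0$ follow from three observations.

- Both modalities are trivial at $z'$ and at the $z_j$.
- At $y_{J_0}$, both $\Box\psi$ and $\Box_0\psi$ say that $\psi$ holds there and at the $z_j$ with $j\in J_0$. At $y'$, they say that $\psi$ holds at $y'$ and $z'$.
- The new set $\{w,y',z'\}$ is included in the truth set of $\psi$ iff $\{w\}\cup{\le}[y_{J_0}]$ is.

Now put $S=S_0$, and let $\{w,y',z'\}$ be the only non-singleton $E$-class. Put $R_t=S\cup E$. Give finitely many council members the dichotomous orders of the sets in the new family, and all remaining sources the trivial order. The only non-reflexive pair in ${\le}\setminus S$ is $(y',z')$. It lies in $E$ and in every council order, so this is a $P$-structure.

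Every cone of $R_t$ belongs to the new family. So the structure evaluates $\Box_0$ just as the enlarged frame does. By Lemma 2, the members of $\Lambda(P)$ in these $k$ variables hold at all its states, and hence at all states of the original frame. ∎

### PROOF OF THEOREM 2

Soundness is immediate from (S1)–(S3). For completeness, we make the canonical model $W^c$ of $\mathsf L_P$ into a $P$-structure.

For a singleton block $G=\{i\}$, the modality $[G]$ is a normal $\mathsf{S4}$ box. Let $R_i$ be its canonical preorder. For an infinite block $G$, give countably many members the dichotomous orders of the sets $\|[G]\varphi\|$, and the rest the trivial order. In both cases, $[G]\varphi\in w$ iff $R_i[w]\subseteq\|\varphi\|$ for some $i\in G$. For singletons this is (C1). For infinite blocks it follows from T, 4, Universality and (C3).

Suppose there is no chief. By (P2) and 4, each $\|[G]\varphi\|$ with $G\subseteq A$ is upward closed. So ${\le}\subseteq R_i$ for all $i\in A$, which is (S2).

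Suppose there is a chief. Let $S$ and $E$ be the canonical relations of $[<]$ and $[\sim]$, and put $R_t=S\cup E$. The axioms (P3) make $E$ an equivalence relation, and give (S1) and $S\subseteq{\le}$. In particular, $R_t$ is a preorder.

Let $w\le v$ with $(w,v)\notin S$. Choose $\varphi$ with $[<]\varphi\in w$ and $\varphi\notin v$. Let $O$ be as in (P2′), and let $O\psi\in w$. By 4 and (P2′), $\Box(\varphi\vee O\psi)\in w$, so $O\psi\in v$. It follows that $(w,v)$ lies in $E$ and in every council order. Thus (S2) holds.

Induction now shows that truth at $w$ is membership in $w$, with (P1) or (P1′) handling $\Box_0$. Apply Lemma 2. ∎

### PROOF OF THEOREM 3

The following lemma will also be used for Theorem 4. For $n\ge1$, put
$$\eta_n=\gamma_n\wedge\Box q\wedge\bigwedge_{j\le n}\Diamond(\neg p_j\wedge\neg\Box_0q).$$

**Lemma 5 (Markers).**

1. *Wherever $\eta_n$ holds, every supporter of $p_1,\dots,p_n$ is a subordinate.*
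2. *Let $Q_0,\dots,Q_n$ be preorders on $X\neq\emptyset$, with $1\le n\le|I|$. There is a $P$-structure in which a variable $r$ defines $X$, the formula $\gamma_n$ holds on $X$, and $\Box_0(p_j\wedge(r\to\varphi))$ is the $Q_j$-box of $\varphi$ on $X$, for $1\le j\le n$.*
3. *If $n\le b$, we can also make $\eta_n$ hold on $X$, and make $\Box(r\to\varphi)$ the $Q_0$-box of $\varphi$ on $X$.*

*Proof.* For item 1, suppose $\eta_n$ holds at $x$ and a non-subordinate $i$ supports $p_j$ there. Take $y\ge x$ satisfying $\neg p_j\wedge\neg\Box_0q$. Then $(x,y)\notin R_i$, so $Sxy$ by (S2) and (S3). Hence there is a chief, and $R_t[y]\subseteq{\le}[x]$. This gives $\Box_0q$ at $y$, a contradiction.

For item 2, add states $y,z_1,\dots,z_n$ to $X$, obtaining $W$. Make $r$ true on $X$, $\ q$ on $X\cup\{y\}$, and $p_j$ on $X\cup\{z_j\}$. Choose $n$ sources, named $1,\dots,n$, and put
$$R_j[x]=Q_j[x]\cup\{z_j\}\ \ (x\in X),\qquad R_j[z_l]=\{z_l\},\qquad R_j[y]=W.$$
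Make the other sources trivial. At each $x\in X$, source $j$ is the only supporter of $p_j$. So the resulting $P$-model works.

For item 3, choose the $n$ sources among the subordinates. Take the plain structure with ${\le}[x]=Q_0[x]\cup\{y\}$ for $x\in X$, and all other $\le$-cones singletons. The state $y$ witnesses every diamond in $\eta_n$. ∎

If $P$ and $Q$ have the same signature, then $\mathsf L_P$ and $\mathsf L_Q$ coincide up to renaming, and Theorem 2 applies. If both have infinitely many subordinates, Theorem 1 applies.

Conversely, we recover the signature from the logic. By Lemma 5, $\eta_n$ is satisfiable iff $n\le b$, and $\gamma_n$ is satisfiable iff $n\le|I|$. So $\Lambda(P)$ determines $b$, and it determines $|I|$ with infinite values identified.

For finite $b$, we claim that $\zeta_{b+1}$ is satisfiable iff there is a chief. Without a chief, it would require $b+1$ subordinates. With one, use the model of Lemma 5.2 with $b+1$ sources other than the chief, and give the chief the dichotomous order of $\{y\}$. Then $x\le y$ for all $x\in X$, and $\zeta_{b+1}$ holds on $X$. So $c$, and therefore $a$, is determined too.

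The remaining statements follow from Theorem 1. The inclusions in the chain hold because trivial subordinates can be added to any structure. ∎

### PROOF OF THEOREM 4

We use four known facts.

- Satisfiability in $\mathsf{S4}$ is PSPACE-hard [13].
- Satisfiability in $\mathsf{S4}_u$, that is, $\mathsf{S4}$ with the universal modality, is in PSPACE (see [12]).
- Given basic modal formulas $\varphi,\psi$, it is EXPTIME-hard to decide whether some Kripke model makes $\varphi$ true somewhere and $\psi$ true everywhere [11].
- Satisfiability in $\mathsf{PDL}$ with converse is in EXPTIME [16].

By Lemma 2, we may work with $P$-structures.

**Lower bounds.** Every preorder is the order $\le$ of a plain structure. So the $\Box$-fragment is $\mathsf{S4}$, which gives PSPACE-hardness.

In the cases claimed to be EXPTIME-complete, either $I$ is finite or $0<b<\omega$. Put $O_1\varphi=\Box_0(p_1\wedge(r\to\varphi))$.

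- If $I$ is finite, put $\mu=\forall(r\to\gamma_{|I|})$ and $O_2\varphi=\Box_0(p_2\wedge(r\to\varphi))$.
- Otherwise, put $\mu=\forall(r\to\eta_b)$ and $O_2\varphi=\Box(r\to\varphi)$.

Under $\mu$, each $p_j$ occurring in $\mu$ has exactly one supporter at each $r$-state, by counting and Lemma 5.1. Thus $O_1$ and $O_2$ are boxes of binary relations on the $r$-states. By Lemma 5, any two preorders can be realized in this way.

Take the auxiliary variables, including a further variable $r'$, to be fresh. Translate basic modal formulas by $(\Box\chi)^\dagger=O_1(\neg r'\to O_2(r'\to\chi^\dagger))$. Map the pair $\varphi,\psi$ to
$$\mu\wedge\exists(r\wedge r'\wedge\varphi^\dagger)\wedge\forall(r\wedge r'\to\psi^\dagger).$$
A model of this formula yields the required Kripke model on its $(r\wedge r')$-states.

Conversely, given the Kripke model, let $X$ be the disjoint union of its vertices and edges, with $r'$ true at the vertices. Take the reflexive closures of the relations from each vertex to its outgoing edges, and from each edge to its target. These are preorders. Realizing them by $O_1$ and $O_2$ satisfies the formula.

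**The EXPTIME upper bound.** By naming subformulas with fresh variables under $\forall$, we may assume that modalities apply only to variables. By Lemma 4, we may replace each infinite block by linearly many sources.

Take atomic programs $d,e,s,u$ and $\rho_i$. Define $R_i=(\rho_i\cup d)^*$ for $i\in A$, and $R_j=\rho_j^*$ for $j\in B$. Without a chief, put ${\le}=d^*$. With a chief, put
$$E=(d\cup d^-\cup e\cup e^-)^*,\qquad R_t=(E\cup s)^*,\qquad S=R_t;s;R_t,\qquad{\le}=S\cup d^*.$$
Read $\Box_0$ as the disjunction of the $R_i$-boxes. Read $\forall$ as the box of the iterated union of all atomic programs and their converses.

Every connected $\mathsf{PDL}$ model then gives a structure. Every structure arises in this way, by interpreting $d,e,s,u,\rho_i$ as $D,E,S,W^2,R_i$. This is a polynomial reduction to $\mathsf{PDL}$ with converse.

**The PSPACE upper bound.** If $b=\omega$, plain structures suffice, by the proof of Theorem 1. So in all the PSPACE cases, Lemma 4 leaves linearly many dichotomous orders, and possibly a chief. Name the corresponding sets by fresh variables $o_1,\dots,o_n$, and put $o_0=\top$. One of these orders supports $\psi$ iff
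$$\sigma(\psi):=\bigvee_{k=0}^n\big(o_k\wedge\forall(o_k\to\psi)\big)$$
holds. For $b=\omega$, replacing $\Box_0\psi$ by $\sigma(\psi)$ reduces the problem to $\mathsf{S4}_u$. For signature $(0,\omega,0)$, do the same and add the conjuncts $\forall(o_k\to\Box o_k)$.

The signature $(1,\omega,0)$ remains. Let $[D]$ be the box of $D$. Replace $\Box\psi$ by $[<]\psi\wedge[D]\psi$, and $\Box_0\psi$ by $\sigma(\psi)\vee([<]\psi\wedge[\sim]\psi)$. Add the conjuncts $\forall(o_k\to[D]o_k)$. We obtain a satisfiability problem over frames $(W,S,E,D)$ in which $E$ is an equivalence relation, (S1) holds and $D\subseteq E$ is a preorder. We solve it by the method of sums; compare Shapirovsky [15].

Guess the truth values of the $\forall$-subformulas. These frames are closed under disjoint unions, so polynomially many questions of the following form remain. Given $\forall$-free formulas $\theta$ and $\chi$, can $\theta$ hold everywhere and $\chi$ somewhere?

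Let $\Theta$ be the set of $\alpha$ such that $[<]\alpha$ occurs in $\theta$ or $\chi$. For $\Delta\subseteq\Theta$, obtain $\alpha^\Delta$ from $\alpha$ by replacing each outermost $[<]\gamma$ by $\top$ if $\gamma\in\Delta$, and by $\bot$ otherwise. This is an $\mathsf{S4}_u$-formula, with $[\sim]$ as the universal modality. Say that $\Delta$ *meets* $(\Gamma,\alpha)$ if $\Gamma\subseteq\Delta$ and
$$\big(\alpha\wedge[\sim](\theta\wedge\textstyle\bigwedge\Gamma)\big)^\Delta$$
is $\mathsf{S4}_u$-satisfiable. By downward recursion, call $\Gamma\subseteq\Theta$ *good* if, for every $\alpha\in\Theta\setminus\Gamma$, the pair $(\Gamma,\neg\alpha)$ is met by $\Gamma$ itself or by a good $\Delta\supsetneq\Gamma$.

*Claim.* The answer is positive iff some good $\Delta$ meets $(\emptyset,\chi)$.

Given a model, let $\Delta(w)$ be the set of $\alpha\in\Theta$ with $[<]\alpha$ true at $w$. It is constant on $E$-classes and does not decrease along $S$. If $Swv$ and $\alpha$ fails at $v$, then the class $E[v]\subseteq S[w]$ shows that $\Delta(v)$ meets $(\Delta(w),\neg\alpha)$. By downward induction, every $\Delta(w)$ is good. If $\chi$ holds at $w$, then $\Delta(w)$ meets $(\emptyset,\chi)$.

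Conversely, consider each good $\Delta$ and each pair $(\Gamma,\alpha)$ that it meets, where $\alpha$ is $\chi$ or the negation of a member of $\Theta$. Take a witnessing model as an $E$-class, labelled $(\Gamma,\Delta)$. Let $S$ relate a class labelled $(\Gamma,\Delta)$ to one labelled $(\Gamma',\Delta')$ iff $\Delta\subseteq\Gamma'$. Then (S1) holds.

By induction, each subformula $\alpha$ agrees with $\alpha^\Delta$ on the classes labelled $(\Gamma,\Delta)$. For $[<]\alpha$, if $\alpha\in\Delta$ then every successor class has $\alpha\in\Gamma'$, so $\alpha$ holds throughout it. If $\alpha\notin\Delta$, goodness supplies a successor refuting $\alpha$. So $\theta$ holds everywhere and $\chi$ somewhere, which proves the Claim.

The recursion has depth at most $|\Theta|+1$, and each test is in PSPACE. ∎

### PROOF OF THEOREM 5

**Validity of $\mathsf{Stab}$.** In a model with finitely many states, let $\varphi$ hold at $w$. Choose a $\le$-maximal $\varphi$-state $v\ge w$. Any $u\ge v$ satisfying $\Diamond\varphi$ has $u\le v$. By Lemma 1, such a $u$ lies in every $R_i[v]$. So $\Box_0\psi\to\Box(\Diamond\varphi\to\psi)$ holds at $v$.

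**Item 1.** Suppose $c=1$ or $b>0$. Then some source labels no maximal node. On $\mathbb N$, give that source the identity relation, and give all others the usual order. The aggregated order is the usual one. If $p$ is true at the even numbers, $\mathsf{Stab}$ fails at $0$ for $\varphi=\psi=p$. This also shows that $\mathsf{Stab}$ is not a theorem of $\mathsf L_{\mathsf{lex}}$.

Now suppose $c=b=0$, so that the aggregated order is $\bigcap_iR_i$. Let $\varphi$ be satisfiable. By Lemma 4, we may assume that $I$ is finite, and restore any other sources at the end as trivial orders.

Let $\Sigma$ be the set of subformulas of $\varphi$. Identify states that agree on $\Sigma$ and on all $[\{i\}]\psi$ with $\psi\in\Sigma$. On the finite quotient $X$, let $R_ixy$ hold if every such $[\{i\}]\psi$ true at $x$ is true at $y$. Let $x\le y$ hold if $R_ixy$ for all $i$, and every $\Box\psi\in\Sigma$ true at $x$ is true at $y$. This is the usual transitive filtration [5]. It preserves $\Sigma$, and has ${\le}\subseteq R_i$ for all $i$.

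On $X\times I$, put
$$R'_i\,(x,g)\,(y,h)\quad\text{iff}\quad(h=g\text{ and }x\le y)\ \text{ or }\ (h=i\text{ and }R_ixy).$$
These are preorders whose cones project onto those of the $R_i$. Since $|I|\ge2$, their intersection relates $(x,g)$ to $(y,h)$ iff $h=g$ and $x\le y$. So this finite $P$-model satisfies $\varphi$.

**Item 2.** Soundness and strictness were shown above. Let $\varphi$ be $\mathsf L_{\mathsf{fin}}$-consistent, and work in $W^c$ with $\varphi\in T_0$. We select suitable final points in the manner of Fine [9].

*Step 1: Stabilizing the evidence.* For a formula $\chi$, put $Z_\chi(v)={\le}[v]\cap\|\Diamond\chi\|$.

*Claim.* If $\chi\in w$ and $o$ is a formula $\Box_0\psi$, there is a $v\ge w$ containing $\chi$ such that all members of $Z_\chi(v)$ agree on $o$.

Put $\rho=\Diamond\chi\wedge o$. If some $v\ge w$ contains $\chi\wedge\neg\Diamond\rho$, then $o$ is absent throughout $Z_\chi(v)$, and we are done. Otherwise, every member of $Z_\chi(w)$ contains $\Diamond\rho$. Apply $\mathsf{Stab}$, with the formulas $\rho$ and $o$, at a $\rho$-state above $w$. Since $o\to\Box_0o$ is provable, we obtain $u\ge w$ containing $\rho$ and $\Box(\Diamond\rho\to o)$. Choose $v\ge u$ containing $\chi$. Every member of $Z_\chi(v)$ contains $\Diamond\rho$, and hence $o$. This proves the Claim.

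The set $Z_\chi(v)$ shrinks as $v$ rises. So we can obtain agreement on finitely many formulas $o$ at once.

*Step 2: A finite frame.* Let $\Sigma$ be the set of subformulas of $\varphi$. A *type* is a set $w\cap\Sigma$ with $w\in W^c$. Write $\delta(w)$ for the set of $\Box$-formulas in $w\cap\Sigma$, and use the same notation for types.

For each value $\Delta$ of $\delta$, apply Step 1 to the conjunction $\chi$ expressing $\delta=\Delta$. We get $v_\Delta$ with $\delta(v_\Delta)=\Delta$ such that all types in
$$C_\Delta=\{u\cap\Sigma\mid u\ge v_\Delta,\ \delta(u)=\Delta\}$$
contain the same $\Box_0$-formulas.

Let $X$ consist of the pairs $(\tau,0)$ for all types $\tau$, and the pairs $(\tau,1)$ for $\tau\in C_{\delta(\tau)}$. Put $(\tau,k)\le(\tau',l)$ if the pairs are equal, or $\delta(\tau)\subsetneq\delta(\tau')$, or $\delta(\tau)=\delta(\tau')$ and $l=1$. Let $\mathcal O$ consist of $X$ and the sets $\{(\tau,k)\in X\mid\Box_0\psi\in\tau\}$, for $\Box_0\psi\in\Sigma$. Then $\le$ is a preorder, and states tied by $\le$ belong to the same members of $\mathcal O$.

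With the variables read off the types, a formula of $\Sigma$ holds at $(\tau,k)$ in this frame iff it belongs to $\tau$. We check the modal cases of the induction.

- For $\forall$, use (C1) and the fact that every type occurs.
- For $\Box_0$, one direction is T. For the other, suppose a member of $\mathcal O$ containing $(\tau,k)$ lies in the truth set of $\psi$. Since every type occurs, the corresponding open subset of $W^c$ lies in $\|\psi\|$, and hence in $\|\Box_0\psi\|$.
- If $\Box\psi\in\tau$, then every successor contains $\Box\psi$, and hence $\psi$.
- If $\Box\psi\in\Sigma\setminus\tau$, choose $u\ge v_{\delta(\tau)}$ omitting $\psi$. Either $\delta(u)\supsetneq\delta(\tau)$ or $u\cap\Sigma\in C_{\delta(\tau)}$. In both cases the type of $u$ occurs above $(\tau,k)$.

*Step 3: A finite $\mathsf{lex}$-model.* Take the domain $X\times\{0,1\}$, with the valuation pulled back from $X$. On the upper priority level, place the non-trivial dichotomous orders of the sets
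$$X\times\{g\}\qquad\text{and}\qquad({\le}[x]\times\{g\})\cup(X\times\{1-g\})\qquad(x\in X,\ g\in\{0,1\}).$$
On the lower level, place the orders of the sets $O\times\{0,1\}$, for $O\in\mathcal O$. These include the trivial order. No order occurs on both levels, since each upper set is a proper subset containing a whole copy of $X$.

The intersection of the upper orders relates $(x,g)$ to $(y,h)$ iff $g=h$ and $x\le y$. The aggregated order is contained in this intersection. For the converse, let $x\le y$. If $y\not\le x$, the upper order built from ${\le}[y]$ and $g$ is strict on $((x,g),(y,g))$, and it overrules the lower level. If $y\le x$, every lower order ties the two states. So the aggregated order is exactly $\le$ on each copy.

Every cone of an upper order contains a whole copy of $X$. Such an order therefore supports only formulas true everywhere, while the lower orders reproduce $\mathcal O$. By induction, the projection to $X$ preserves truth. The model satisfies $\varphi$ and has at most $4\cdot2^{|\Sigma|}\le2^{|\varphi|+2}$ states. ∎
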